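\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cost}{\mathrm{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}

\title{Quantum Policy Iteration via Subspace Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum policy iteration, introduced by Cherrat, Kerenidis and Prakash, rests on an \emph{evaluation theorem}, which bounds the cost of preparing a value function as a quantum state, and on a \emph{convergence theorem}. We give short self-contained proofs of both. Our evaluation algorithm uses no linear system solver, singular value transformation or polynomial approximation. It comes from applying twice a lemma proved by a telescoping sum. The convergence theorem is obtained exactly as stated. The evaluation theorem needs a correction: its original proof takes a stochastic matrix to have spectral norm one, and we show that the stated cost is unattainable in general by black-box algorithms. We prove it for every finite environment with the horizon replaced by a bound on $\|(I-\gamma P^\pi)^{-1}\|$. This gives the stated cost whenever the original premise holds.
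\end{abstract}

\section{Introduction}

Policy iteration solves a decision problem by computing the value of the current policy and then acting greedily on it. Cherrat, Kerenidis and Prakash \cite{CKP} proposed a quantum version, in which the value function is held in the amplitudes of a state $\ket{Q^\pi}$ and the next policy is read from measurements of that state. Their main algorithmic result \cite[Theorem 3.1]{CKP} asserts that $\ket{Q^\pi}$ can be prepared to precision $\epsilon$ with cost
\begin{equation}\label{eq:original}
\bigO\big((\mu\cost_P+\cost_R)\,\Gamma\,\polylog(\Gamma/\epsilon)\big).
\end{equation}
Here $\Gamma=1/(1-\gamma)$ is the horizon, $\cost_P$ is the cost of a $\mu$-block-encoding of the transition matrix $P^\pi$, and $\cost_R$ is the cost of preparing the reward state. A second result \cite[Theorem 3.4]{CKP} bounds the error of the resulting policies. Both proofs place the difficulty in a cited theorem: the variable-time linear system solver of \cite{CGJ} for the first, and the classical error bound for approximate policy iteration \cite{BT} for the second.

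Several other solvers are now available. The simplest one we know with nearly linear cost is Dalzell's \cite{Dalzell}, together with its variant by Li \cite{Li}. It relies on singular value transformation. It also queries the right-hand side as often as the matrix, so using it directly puts an extra factor $\mu$ on $\cost_R$. Shang's dissipative solver \cite{Shang} is quadratic in the condition number. Low and Su \cite{LS} separate the two costs through tunable variable-time amplitude amplification. Gao, Ji and Liu \cite{GJL}, whose work is closest to ours, make both query counts optimal given a norm estimate. They compile a transducer and follow it with two polynomial transformations.

In this work we observe that the logarithmic factors allowed in \eqref{eq:original} make all of this machinery unnecessary:
\begin{center}
\textit{The value function lies on the intersection of two subspaces, one given by the transitions\\ and one by the rewards. It suffices to amplify a test for the first, and then a test for both.}
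\end{center}
The proof consists of Lemma \ref{lem:amplify}, Lemma \ref{lem:line} and the proof of Theorem \ref{thm:evaluation}, and it invokes no outside theorem. Every test accepts its subspace with certainty, so no approximation error passes from one subroutine to another.

We do not prove \eqref{eq:original} for all environments, because in the black-box model it is false. The proof in \cite{CKP} uses $\|P^\pi\|=1$, which does not follow from row-stochasticity, as Meyer et al.\ \cite{Meyer} noticed. Section \ref{sec:search} shows that no other black-box algorithm can attain \eqref{eq:original} either. What we prove is \eqref{eq:original} with $\Gamma$ replaced by any known $\Lambda\geq\|(I-\gamma P^\pi)^{-1}\|$. One may take $\Lambda=\Gamma$ when $\|P^\pi\|=1$, and in general the linear dependence on $\Lambda$ is necessary. The convergence theorem needs no change, and Subsection \ref{sec:convergence} derives it from one inequality.

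The ingredients have earlier sources. Encoding a solution in a kernel and filtering it out goes back to \cite{SSO,LT}. Enlarging the system so that a known state overlaps the kernel, and guessing the solution norm by doubling, are ideas of Dalzell \cite{Dalzell}. A scaled graph of the matrix appears as a kernel in \cite{GJL}, and an equation is split by an auxiliary variable in \cite{BHK}. Lemma \ref{lem:amplify} is a one-sided form of fast QMA amplification \cite{NWZ}, which we prove with the identity behind the effective spectral gap lemma \cite{LMRSS}. We also use linear combinations of unitaries \cite{CW} and alternating measurements \cite{MW}, both written out below. Our contribution is the nesting of two exact tests, which separates the two costs by elementary means.

\section{Preliminaries}

\subsection{Reinforcement learning}

Let $\mathcal{M}=(\mathcal{S},\mathcal{A},P,R,\gamma)$ be a Markov decision process with $S$ states, $A$ actions, discount $\gamma\in(0,1)$ and a nonzero reward vector $R\in[0,1]^{SA}$. A policy $\pi$ determines the row-stochastic matrix $P^\pi=[p(s,a,s')\pi(s',a')]_{sa,s'a'}$ and the value function $Q^\pi=\sum_{k\geq0}(\gamma P^\pi)^kR$, which solves the Bellman equation
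$$Q^\pi=R+\gamma P^\pi Q^\pi.$$
We write $Q^*$ for the value function of an optimal policy $\pi^*$. Entrywise, $0\leq R\leq Q^\pi\leq Q^*$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|v\|_\rho=\|v\|/\sqrt{SA}$, and $\ket{v}=v/\|v\|$.

\subsection{Policy iteration}

At step $t$, quantum policy iteration measures approximate copies of $q^{\pi_t}=Q^{\pi_t}/\|Q^{\pi_t}\|$. The square roots of the observed frequencies form an estimate $\widehat{q}^{\pi_t}$, and the next policy is given by
\begin{equation}\label{eq:greedy}
\pi_{t+1}(s)\in\argmax_a\widehat{q}^{\pi_t}(s,a).
\end{equation}

\subsection{Quantum computing}

The cost of a circuit is its number of one- and two-qubit gates plus its number of ancillas. Inverting or controlling a circuit changes its cost by a constant factor. Checking whether $k$ qubits are all zero, or reflecting about that state, costs $\bigO(k)$. A \emph{$\mu$-block-encoding} of a matrix $M$ is a circuit whose block with all ancillas zero is $M/\mu$. The inputs $P^\pi$ and $R$ are padded with zeros to fit a register of qubits.

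A \emph{test} on a register $\mathcal{H}$ is a circuit $U$ with ancillas, one of which is a flag meaning ``reject''. We identify $z\in\mathcal{H}$ with $z\otimes\ket{0}$. Let $E$ be the projector onto all ancillas being zero, and let $F=U^\dagger\Pi U$, where $\Pi$ projects onto a raised flag. We call $\|Fz\|$ the \emph{rejection amplitude} of $z$.

\begin{definition}[Subspace test]
Let $L\subseteq\mathcal{H}$ be a subspace and $\kappa\geq1$. A test is a $\kappa$-test for $L$ if $Fz=0$ for all $z\in L$ and $\dist(z,L)\leq\kappa\|Fz\|$ for all $z\in\mathcal{H}$.
\end{definition}

The Hermitian operator $H=EFE$ on $\mathcal{H}$ satisfies $\langle z,Hz\rangle=\|Fz\|^2$. For a $\kappa$-test, it therefore vanishes on $L$ and has eigenvalues in $[\kappa^{-2},1]$ on the complement $L^\perp\subseteq\mathcal{H}$.

\begin{lem}[Amplification]\label{lem:amplify}
A $\kappa$-test for $L$ with cost $\cost$ yields a $2$-test for $L$ with cost $\bigO(\kappa\cost)$.
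\end{lem}

\begin{proof}
Let $W=(2E-I)(I-2F)$, which costs $\bigO(\cost)$, and let $m$ be the least power of two with $m\geq2\kappa$. Apply Hadamard gates to $\log_2m$ new qubits, apply $W^{2^i}$ controlled on qubit $i$ for each $0\leq i<\log_2m$, and apply the Hadamard gates again. Reject unless the new qubits are all zero. This costs $\bigO(\kappa\cost)$, and the accepted component of $z$ is
$$Cz=\frac1m\sum_{j=0}^{m-1}W^jz.$$
If $z\in L$, then $Wz=z$ and nothing is rejected. If $z\in L^\perp$, put $w=FH^{-1}z$, with the inverse taken on $L^\perp$. Then $Fw=w$, $Ew=z$ and $\|w\|^2=\langle z,H^{-1}z\rangle\leq\kappa^2\|z\|^2$. Thus $Ww=w-2z$, and the sum telescopes:
$$\|Cz\|=\frac{\|w-W^mw\|}{2m}\leq\frac{\kappa\|z\|}{m}\leq\frac{\|z\|}{2}.$$
The rejection amplitude is then at least $\|z\|/2$. By linearity, a general $z$ has the same rejected component as its projection onto $L^\perp$.
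\end{proof}

\section{Quantum policy iteration}

\subsection{General framework}

Fix a policy $\pi$ and a number $\Lambda\geq\|(I-\gamma P^\pi)^{-1}\|$, and set
$$\bA=I-\gamma P^\pi,\qquad b=\ket{R},\qquad x=\bA^{-1}b=Q^\pi/\|R\|.$$
Since $Q^\pi\geq R\geq0$, we have $1\leq\|x\|\leq\Lambda$. We are given a $\mu$-block-encoding $U_P$ of $P^\pi$ with cost $\cost_P\geq1$ and a circuit $U_R$ preparing $b$ with cost $\cost_R$. Here $\mu\geq1$, because $1$ is an eigenvalue of $P^\pi$. A data qubit touched by neither circuit stays zero and can be omitted, so the data register has $\bigO(\cost_P+\cost_R)$ qubits.

We add one \emph{label} qubit and write $(v,y)$ for $\ket{0}v+\ket{1}y$. Given a guess $\tau\in[1,\Lambda]$ for $\|x\|$, consider the subspaces
$$\mathcal{G}_\tau=\{(v,y):y=\tau\bA v\},\qquad\mathcal{R}=\{(v,y):y\in\mathbb{C}b\}.$$
They meet in the line $L_\tau$ spanned by $(x,\tau b)$. Projecting the known state $(0,b)$ onto this line and measuring the label as $0$ leaves exactly $\ket{Q^\pi}$.

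\subsection{Quantum policy evaluation}

Algorithm \ref{alg:evaluation} carries out this projection with a $2$-test for $L_\tau$. We construct that test in Lemma \ref{lem:line}, with cost $\bigO(\Lambda(\mu\cost_P+\cost_R/\tau))$.

\begin{algorithm}[ht]
\caption{One attempt at quantum policy evaluation}\label{alg:evaluation}
\begin{algorithmic}
\STATE \textbf{input} a $2$-test $U$ for $L_\tau$, bound $\Lambda$, precision $\epsilon$.
\STATE prepare $(0,b)$ and set $\ell=\lceil4\ln(4\Lambda/\epsilon)\rceil$.
\FOR{$j=1$ \textbf{to} $\ell$}
\STATE apply $U$ and measure the flag; fail if it is raised.
\STATE apply $U^\dagger$ and measure the ancillas; fail unless all are zero.
\ENDFOR
\STATE measure the label; fail unless it is $0$.
\STATE \textbf{output} the data register.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Quantum policy evaluation]\label{thm:evaluation}
Let $\pi$ be a policy in a finite Markov decision process, let $\Lambda\geq\|(I-\gamma P^\pi)^{-1}\|$ be known, and let $\epsilon,\delta\in(0,1/2]$. Given $U_P$ and $U_R$ as above, there is a quantum algorithm that reports success with probability at least $1-\delta$, and on success returns a state $\ket{\widehat{Q}^\pi}$ with $\|\ket{\widehat{Q}^\pi}-\ket{Q^\pi}\|\leq\epsilon$. Its cost is
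$$\bigO\big((\mu\cost_P\log(2\Lambda)+\cost_R)\,\Lambda\log(\Lambda/\epsilon)\log(1/\delta)\big).$$
\end{thm}

\begin{proof}
A pass through the loop that does not fail applies $E(I-F)E=I-H$ to the unnormalized state. This operator fixes $L_\tau$ and has norm at most $3/4$ on $L_\tau^\perp$. Hence $(I-H)^\ell$ is within $(3/4)^\ell\leq\epsilon/(4\Lambda)$ of the projector onto $L_\tau$. That projector sends $(0,b)$ to $\tau(x,\tau b)/(\|x\|^2+\tau^2)$, whose first component is $c_\tau\ket{Q^\pi}$ with
$$c_\tau=\Big(\frac{\|x\|}{\tau}+\frac{\tau}{\|x\|}\Big)^{-1}\geq\frac1{2\Lambda}.$$
The unnormalized output $u$ therefore satisfies $\|u/c_\tau-\ket{Q^\pi}\|\leq\epsilon/2$. Normalizing $u/c_\tau$ moves it by at most another $\epsilon/2$. So every successful attempt is accurate, whatever the guess $\tau$.

Now make one attempt for each power of two $\tau\in[1,\Lambda]$. One of these has $\tau\leq\|x\|<2\tau$. For it $c_\tau\geq2/5$, and the attempt succeeds with probability $\|u\|^2\geq(c_\tau/2)^2\geq1/25$. Summing over $\tau$, the whole sweep costs $\bigO(\ell\Lambda(\mu\cost_P\log(2\Lambda)+\cost_R))$. Repeat the sweep $\lceil25\ln(1/\delta)\rceil$ times and return the first successful output.
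\end{proof}

\subsection{Constructing the test}

We amplify the test for $\mathcal{G}_\tau$ before the rewards enter. This order is what keeps the factor $\mu$ away from $\cost_R$.

\begin{lem}[Test for $L_\tau$]\label{lem:line}
For $1\leq\tau\leq\Lambda$, there is a $2$-test for $L_\tau$ with cost $\bigO(\Lambda(\mu\cost_P+\cost_R/\tau))$.
\end{lem}

\begin{proof}
For $z=(v,y)$, write $d_1=\dist(z,\mathcal{G}_\tau)$ and $d_2=\dist(z,\mathcal{R})$.

First, we test $\mathcal{G}_\tau$. Let $\alpha=\tau+\tau\gamma\mu+1\leq3\mu\tau$, and let $X$ flip the label. Prepare a control register in the state $(\sqrt{\tau}\ket{0}+\sqrt{\tau\gamma\mu}\ket{1}+\ket{2})/\sqrt{\alpha}$. Apply $I$, $-U_P$ or $-X$ according to its value, and undo the preparation. Reject if the control, the label and the ancillas of $U_P$ are all zero. The rejection amplitude is
$$\|\tau v-\tau\gamma P^\pi v-y\|/\alpha=\|z-(v,\tau\bA v)\|/\alpha.$$
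This vanishes on $\mathcal{G}_\tau$ and is at least $d_1/\alpha$. By Lemma \ref{lem:amplify}, we get a $2$-test for $\mathcal{G}_\tau$ with cost $\bigO(\mu\tau\cost_P)$.

Next, we test $\mathcal{R}$. Apply $U_R^\dagger$, and reject if the label is $1$ and the remaining qubits are not all zero. The rejection amplitude is $\|y-\langle b,y\rangle b\|=d_2$.

Last, let a qubit in uniform superposition choose which of these two tests to run, with a common flag. This costs $\bigO(\mu\tau\cost_P+\cost_R)$ and never rejects a vector of $L_\tau$. Its rejection amplitude is at least
$$\sqrt{d_1^2/8+d_2^2/2}\ \geq\ (d_1+d_2)/4.$$
To compare this with $\dist(z,L_\tau)$, let $z'$ be the point of $\mathcal{G}_\tau$ nearest to $z$. Write its second component as $\lambda\tau b+e$ with $e\perp b$. Then $\|e\|=\dist(z',\mathcal{R})\leq d_1+d_2$ and $z'=\lambda(x,\tau b)+(\bA^{-1}e/\tau,\,e)$, so
$$\dist(z,L_\tau)\leq d_1+(\Lambda/\tau+1)(d_1+d_2)\leq3(\Lambda/\tau)(d_1+d_2).$$
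We thus have a $(12\Lambda/\tau)$-test for $L_\tau$. A second application of Lemma \ref{lem:amplify} finishes the proof.
\end{proof}

\subsection{Running time analysis}

The statement in \cite{CKP} allows failure with probability $1/\poly(SA)$. Choosing this $\delta$ in Theorem \ref{thm:evaluation} costs a factor $\log(SA)$, which can be avoided if failures need not be announced. Take $\delta=\epsilon^2$ and output a fixed state on failure. The output has squared overlap at least $(1-\epsilon^2)^2$ with $\ket{Q^\pi}$ on average. With the measurements deferred, we obtain a unitary circuit whose output is \emph{always} within $\sqrt2\epsilon$ of $\ket{Q^\pi}$ tensored with a state of the workspace. Its cost is
$$\bigO\big((\mu\cost_P+\cost_R)\,\Lambda\log^3(\Lambda/\epsilon)\big).$$

If $\|P^\pi\|=1$, as the proof in \cite{CKP} supposes, then $\|\bA^{-1}\|\leq\sum_k\gamma^k=\Gamma$. Taking $\Lambda=\Gamma$ gives \eqref{eq:original}. This premise is restrictive. For a deterministic policy, $P^\pi$ maps the indicator of $\{(s,\pi(s)):s\in\mathcal{S}\}$ to the all-ones vector, so $\|P^\pi\|\geq\sqrt{A}$. Theorem \ref{thm:evaluation} has no such restriction. The choice $\Lambda=\Gamma\sqrt{SA}$ is always valid, because $\|\bA^{-1}v\|_\infty\leq\Gamma\|v\|_\infty$.

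\subsection{Convergence guarantees}\label{sec:convergence}

We now prove \cite[Theorem 3.4]{CKP}. The classical analysis \cite{BT,Munos} has two steps: an approximately greedy update cannot lose much value, and it contracts the distance to the optimum up to an error. Below they are two instances of inequality \eqref{eq:triangle}. The final normalization is the estimate of \cite{KP}, proved in place.

\begin{thm}[Error bound of quantum policy iteration]\label{thm:convergence}
For any policies $\pi_t$ and estimates $\widehat{q}^{\pi_t}$ satisfying \eqref{eq:greedy},
$$\limsup_{t\to\infty}\|\ket{Q^*}-\ket{Q^{\pi_t}}\|_\rho\leq2\sqrt2\,\gamma\Gamma^2\limsup_{t\to\infty}\|\widehat{q}^{\pi_t}-q^{\pi_t}\|_\infty.$$
\end{thm}

\begin{proof}
Scaling the rewards changes neither side, so assume $\|Q^*\|=1$. Put $\epsilon_t=\|\widehat{q}^{\pi_t}-q^{\pi_t}\|_\infty$, and let $d(\sigma,\sigma')$ be the largest entry of $Q^\sigma-Q^{\sigma'}$. Write $\pi=\pi_t$ and $\pi'=\pi_{t+1}$. For every policy $\sigma$, the Bellman equation gives
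$$Q^\sigma-Q^{\pi'}=\gamma\big[P^\sigma(Q^\sigma-Q^\pi)+(P^\sigma-P^{\pi'})Q^\pi+P^{\pi'}(Q^\pi-Q^{\pi'})\big].$$
Each entry of the middle term is an average of differences $Q^\pi(s,a)-Q^\pi(s,\pi'(s))$. By \eqref{eq:greedy}, these are at most $2\epsilon_t\|Q^\pi\|\leq2\epsilon_t$. Hence
\begin{equation}\label{eq:triangle}
d(\sigma,\pi')\leq\gamma\big(d(\sigma,\pi)+g\big),\qquad\text{where }g=2\epsilon_t+d(\pi,\pi').
\end{equation}
With $\sigma=\pi$, this reads $g-2\epsilon_t\leq\gamma g$, so $g\leq2\Gamma\epsilon_t$. With $\sigma=\pi^*$, it shows that $e_t=d(\pi^*,\pi_t)=\|Q^*-Q^{\pi_t}\|_\infty\leq1$ satisfies $e_{t+1}\leq\gamma e_t+2\gamma\Gamma\epsilon_t$. Therefore $\limsup e_t\leq2\gamma\Gamma^2\limsup\epsilon_t$.

Finally, let $c=\langle Q^*,q^{\pi_t}\rangle\in[0,1]$. The squared distance from $Q^*$ to the line through $Q^{\pi_t}$ is $1-c^2$, so
$$\|\ket{Q^*}-\ket{Q^{\pi_t}}\|^2=2(1-c)\leq2(1-c^2)\leq2\|Q^*-Q^{\pi_t}\|^2\leq2SA\,e_t^2.$$
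Thus $\|\ket{Q^*}-\ket{Q^{\pi_t}}\|_\rho\leq\sqrt2\,e_t$, and the theorem follows.
\end{proof}

\section{Application to a search environment}\label{sec:search}

This section explains why $\Lambda$ has to replace $\Gamma$. The proofs above do not depend on it. We use the search lower bound \cite{BBBV}: given a function $f:\{0,\dots,N-1\}\to\{0,1\}$ equal to $1$ at exactly one point, finding that point with probability at least $2/3$ takes $\Omega(\sqrt N)$ quantum queries.

\medskip
\textbf{Description of the environment:} Let $N=4^h$. There is one action, and $\gamma=1/2$. The $S=64^h$ states are the pairs $(i,u)$ with $0\leq i<N$ and $0\leq u<16^h$. The agent moves from $(i,u)$ to $(i,\lfloor u/16\rfloor)$ if $f(i)=1$, and stays in place otherwise. The reward is $1$ when $u=0$ and $0$ elsewhere.

\medskip
\textbf{Quantum access:} Hadamard gates on $i$ prepare $\ket{R}$. To encode $P^\pi$, write $u$ with $h$ hexadecimal digits, take four ancillas and compute $f(i)$. If $f(i)=0$, apply Hadamard gates to the four ancillas, which encodes $I/4$. If $f(i)=1$, copy the leading digit into them, rotate the digits one place to the left, and apply Hadamard gates to the last digit. This encodes $\frac14\sum_u\ket{u}\bra{\lfloor u/16\rfloor}$. After uncomputing $f(i)$, we have a $4$-block-encoding that uses two queries and $\bigO(h)$ gates.

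\medskip
\textbf{Running time:} Since $\mu=4$ and $\Gamma=2$, the bound \eqref{eq:original} would give cost $\bigO(h)$ at constant precision. The true cost is exponentially larger.

\begin{claim}
In these environments one may take $\Lambda=3\cdot2^h$. Any black-box algorithm that, with probability at least $1/2$, prepares $\ket{Q^\pi}$ to precision $1/10$ makes $\Omega(\Lambda)=\Omega(S^{1/6})$ calls to the block-encoding.
\end{claim}

\begin{proof}
The matrix $(P^\pi)^k$ represents a map whose largest fibre has $16^{\min(k,h)}$ points, so its norm is $4^{\min(k,h)}$. Hence $\|\bA^{-1}\|\leq\sum_{k\geq0}2^{-k}4^{\min(k,h)}\leq3\cdot2^h$.

If $f(i)=0$, then $Q^\pi(i,0)=2$ and $Q^\pi(i,u)=0$ for $u\neq0$. These indices contribute at most $4N$ to $\|Q^\pi\|^2$. If $f(i)=1$, every $(i,u)$ reaches $(i,0)$ within $h$ steps, so $Q^\pi(i,u)\geq2^{1-h}$. This index contributes at least $16^h4^{1-h}=4N$.

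Measuring $i$ in $\ket{Q^\pi}$ thus finds the marked point with probability at least $1/2$. For the output of the algorithm, the probability is at least $\frac12(1/\sqrt2-1/10)^2>1/6$. A constant number of repetitions, each checked with one query, solves the search problem. So $\Omega(\sqrt N)=\Omega(2^h)$ calls are needed.
\end{proof}

Inspecting the circuits is unlikely to help. The same probability estimate holds for any satisfiable Boolean formula $f$, so an efficiently constructible circuit meeting \eqref{eq:original} would place $\mathsf{NP}$ inside $\mathsf{BQP}$.

\section{Conclusion and discussions}

Quantum policy evaluation follows from one amplification lemma used twice, and the convergence of quantum policy iteration follows from one inequality used twice. The parameter that governs evaluation is the norm of $(I-\gamma P^\pi)^{-1}$. It can be polynomial in the number of states even when the horizon and the block-encoding factor are constant.

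The simplicity costs logarithmic factors compared with the optimal query bounds of \cite{GJL}. We have also left aside the function approximation results in \cite[Section 4]{CKP}. The model-based one uses the same premise $\|P^\pi\|=1$, so its cost needs a similar review. For applications, the main remaining question is which natural environments have $\Lambda$ close to $\Gamma$.

\end{document}
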